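\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{Sequential Implementation under Full-Support Information Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential implementation of a social choice function that is not Bayesian monotone is known to fail under some arbitrarily small information perturbations. The known constructions lack full support. We show that this matters. In environments with money and type-specific tasks, every incentive compatible social choice function is exactly implemented by a three-stage stochastic mechanism that is robust to \emph{all} full-support perturbations: sequential equilibria exist, and each of them errs with probability at most a constant times the size of the perturbation. This rate is optimal. The mechanism has countably many moves, and we prove that finitely many are not enough. In any environment, a finite mechanism whose pure and mixed sequential equilibria all induce a function that is not monotone with respect to lotteries has bad equilibria under arbitrarily small full-support perturbations. The same dichotomy holds in the complete-information hold-up problem with two values.
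\end{abstract}

\section{Introduction}

A multi-stage mechanism can discipline a report by letting another player challenge it. In this way, sequential equilibrium implements social choice functions that Bayes--Nash equilibrium cannot. \citet{BFM} show that the gain is fragile. If a mechanism sequentially implements a rule that is not Bayesian monotone, then some arbitrarily small change in the players' information creates a sequential equilibrium that is wrong with probability bounded away from zero. They also give examples showing that this conclusion fails if players must know their own payoff types, or if signals must be conditionally independent. Both restrictions are special, so a designer might still expect fragility to be the normal case.

We ask whether the fragility theorem extends to perturbations with \emph{full support}, under which every combination of payoff types and signals has positive probability. For any given signal spaces, these form an open and dense set of full measure. The perturbations of \citet{BFM} lie outside this set. We find that the answer depends on whether the mechanism is finite.

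Our main result, Theorem~\ref{thm:robust}, concerns environments with a full-support common prior, money, and tasks that are costless for one payoff type and costly for the others. Types may be correlated and values interdependent. For every incentive compatible social choice function, we construct a three-stage mechanism with observed actions, lotteries, and countably many moves that implements it exactly. Under every full-support perturbation of size $\e$, the mechanism has a sequential equilibrium, and every sequential equilibrium, pure or mixed, errs with probability at most $C\e$. Neither the mechanism nor $C$ depends on the signal spaces or on how small the smallest probability is. For this mechanism, fragility is therefore confined to a null set of perturbations.

Here is the idea. In the known bad equilibria, a player who has misreported is surprised by a challenge and concludes that the report was true after all. Under full support the player can become very confident of this, but never certain. We let the challenger choose how small a doubt to test for, and we charge a fee that vanishes with the test. Against a player who may have lied, some small test is always profitable. Challenges then occur on the equilibrium path, where they carry little news, and the liar's doubt becomes large. The challenger can now make a second, large bet, which punishes the lie.

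Theorem~\ref{thm:finite} is a matching lower bound, valid in any environment. Suppose that all sequential equilibria of a finite mechanism induce a social choice function that is not Bayesian monotone, where monotonicity allows lotteries. Then the mechanism has bad sequential equilibria along a line of full-support perturbations, with just two signals for each payoff type. Thus the fragility theorem can be strengthened to full support for finite mechanisms, but not for countable ones. Proposition~\ref{prop:holdup} proves both halves of this dichotomy for the two-value hold-up problem under complete information.

Section~\ref{sec:lit} reviews earlier work, and Section~\ref{sec:example} gives an example. Sections~\ref{sec:setting} and~\ref{sec:pert} set up the model. Section~\ref{sec:robust} presents the mechanism, Section~\ref{sec:finite} the lower bound, and Section~\ref{sec:holdup} the hold-up problem. Section~\ref{sec:disc} discusses limitations. Proofs are in the appendix.

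\subsection{Related literature}\label{sec:lit}

The report-and-challenge structure is due to \citet{MR}. Under incomplete information, \citet{Jackson91} shows that Bayesian monotonicity is necessary for Bayes--Nash implementation, while \citet{Duggan} shows that incentive compatibility suffices for extensive-form implementation in a quasilinear setting. Our contribution is the robustness of such implementation. We borrow the use of low-probability tests from virtual implementation \citep{AM}. Here, however, the players choose the probability, and it is zero in the unperturbed environment.

Following \citet{FKL}, several papers show that implementation by refinements is fragile. \citet{ChungEly} treat undominated Nash equilibrium, \citet{AFHKT} treat subgame perfection, and \citet{BFM} treat sequential equilibrium under incomplete information. Each constructs a perturbation that mixes a good equilibrium with a bad one, and each construction gives probability zero to some profiles. Theorem~\ref{thm:finite} uses the same mixing idea. Its new step is to split an equilibrium of a noisy environment into a copy of the unperturbed equilibrium and a remainder.

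Earlier positive results restrict what players can infer after a surprise. \citet{EW} and \citet{CHKSW} start from complete information and consider perturbations in which players know, or nearly know, their own payoffs. \citet{EN} prove robustness of a two-stage bargaining protocol under perturbations that preclude the harmful revision of beliefs. \citet{BFM} give one example with known payoff types and one with conditional independence, both for pure equilibria. Full support allows correlated signals, and it allows a surprised player to believe with any probability below one that their own signal is wrong. Finally, \citet{TT} study when a desired outcome persists in \emph{some} nearby equilibrium, whereas we control all equilibria.

\section{Motivating example}\label{sec:example}

There are two players, with independent and uniform payoff types $\theta_i\in\{0,1\}$. For each $r\in\{0,1\}^2$ there is a decision $x^r$, and the designer wants $f(\theta)=x^\theta$. Decision $x^r$ gives each player $\gamma\ge 0$ if both $r_1\ne\theta_1$ and $r_2\ne\theta_2$, and zero otherwise. The designer can also transfer money and assign tasks. A unit of task $r_i$ costs player $i$ nothing if $\theta_i=r_i$, and costs one otherwise. With $\gamma=0$ this is essentially the example of \citet{BFM}. With $\gamma>0$ the players gain by colluding.

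Truthful reporting is an equilibrium of the direct mechanism, and so is joint lying. Indeed, $f$ is not Bayesian monotone, as we check in Section~\ref{sec:setting}. A challenge removes the bad equilibrium. The challenged player must either perform the task named by their report or pay a fixed price to avoid it. Only a liar buys out, and a buy-out rewards the challenger.

\paragraph{A perturbation that restores lying.}
The following perturbation is from \citet{BFM}. With probability $1-\e$, each player's signal equals their payoff type. Otherwise one player, chosen uniformly, receives the reversed signal, and the other player is told so. Suppose that a player who has been told reports their signal, and every other player reports the opposite of their signal. Nobody challenges. A challenged player who has not been told attributes the challenge to an opponent who has. The player is then certain that the report is true and performs the task. So challenges do not pay, and both players lie with probability $1-\e$.

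\paragraph{Adding full support.}
Now give every profile of payoff types and signals positive probability. Whatever the challenged player infers about the opponent's signal, they keep some probability $d>0$ that their own signal is right. If $d$ is below the buy-out price, nothing changes. Suppose, though, that the challenger may name any price $s=2^{-k}$, for a fee of $s$ per unit staked. A price below $d$ is accepted, so a sufficiently small challenge is profitable. It must then be made on the equilibrium path, where it no longer persuades the liar that the report is true.

This argument leaves three problems. The profitable challenge may be far too small to deter lying. Truthful players also have doubts, so challenges occur in good equilibria and must be kept rare. And a report may influence what its sender later earns as a challenger. The mechanism in Section~\ref{sec:robust} handles all three.

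\section{Implementation setting}\label{sec:setting}

\paragraph{Environment.}
There are $n\ge2$ players. The set $\Theta=\prod_i\Theta_i$ of payoff-type profiles is finite, and $|\Theta_i|\ge2$ for each $i$. The common prior $\pi$ has full support, and we write $p=\min_\theta\pi(\theta)$. The set of decisions is $A$, and player $i$ has utility $u_i\colon A\times\Theta\to\mathbb{R}$. We extend $u_i$ by expected utility to the set $\Delta(A)$ of lotteries with finite support.

\paragraph{Social choices.}
A \emph{social choice function} (SCF) is a map $f\colon\Theta\to A$. It is \emph{incentive compatible} if truthful reporting is a Bayes--Nash equilibrium of its direct mechanism. A \emph{deception} is a profile $\alpha$ of maps $\alpha_i\colon\Theta_i\to\Theta_i$. It is \emph{blocked} if there are a player $i$ and a map $g\colon\Theta_{-i}\to\Delta(A)$ such that
\begin{align*}
\E_\pi\bigl[u_i(g(\theta_{-i}),\theta)-u_i(f(\theta),\theta)\mid\theta_i\bigr]&\le0\quad\text{for every }\theta_i,\\
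\E_\pi\bigl[u_i(g(\alpha_{-i}(\theta_{-i})),\theta)-u_i(f(\alpha(\theta)),\theta)\mid\theta_i\bigr]&>0\quad\text{for some }\theta_i.
\end{align*}

\begin{defn}[Bayesian monotonicity]
An SCF $f$ is \emph{Bayesian monotone} if every deception $\alpha$ with $f\circ\alpha\ne f$ is blocked.
\end{defn}

This is the condition of \citet{Jackson91}, with lotteries allowed. In Section~\ref{sec:example}, the deception that reverses both types is not blocked. Public decisions give nonnegative utility, so the first inequality implies that the money and tasks in $g$ have nonpositive expected value for each type. Reversing the opponent's uniform type leaves this value unchanged. Hence $g$ yields at most $\gamma$ under the deception, which is the payoff from $f\circ\alpha$.

\paragraph{Sequential implementation.}
A \emph{mechanism} is a multi-stage game form with observed actions, finitely many stages, and countable move sets. It may include public chance moves. Terminal histories are mapped to lotteries, and payoffs are bounded. A mechanism is \emph{finite} if it has finitely many histories.

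A \emph{sequential equilibrium} consists of behavioral strategies and beliefs such that each type's continuation strategy is optimal at every history, and the pair is a pointwise limit of totally mixed strategies and their Bayesian beliefs. Finite games with perfect recall have sequential equilibria \citep{KW}. A mechanism \emph{sequentially implements} $f$ if it has a sequential equilibrium and every sequential equilibrium, pure or mixed, yields $f(\theta)$ with probability one at each $\theta$.

\paragraph{Money and tasks.}
Theorem~\ref{thm:robust} uses the following structure, and Theorem~\ref{thm:finite} does not.

\begin{defn}[Money and tasks]\label{def:tasks}
The environment has \emph{money and tasks} if a decision consists of an element $x$ of a finite set $X$ and, for each player $i$, a transfer $m_i\in\mathbb{R}$ and task amounts $y_i\in\mathbb{R}_+^{\Theta_i}$, with
\[
u_i=v_i(x,\theta)+m_i-\sum_{r_i\in\Theta_i}y_i(r_i)\,c_i(r_i,\theta_i),
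\]
where $c_i(r_i,\theta_i)=0$ if $r_i=\theta_i$ and $c_i(r_i,\theta_i)>0$ otherwise.
\end{defn}

We choose units so that all positive costs lie in $[\lambda,1]$, where $\lambda>0$. In such an environment we consider SCFs $f\colon\Theta\to X$, with no transfers or tasks. Any transfer or task therefore counts as an error. Payments that the designer wants can be included in $X$.

Tasks can be ordinary trades. Suppose that player $i$ can buy or sell divisible goods, values them linearly and separably, and has no type whose value vector lies in the convex hull of the other types' vectors. By separation, each type $r_i$ values some net trade strictly more than all other types do. Task $r_i$ is to make that trade at $r_i$'s valuation. With two payoff types, any one good that they value differently suffices.

\section{Information perturbations}\label{sec:pert}

We follow \citet{BFM}. An \emph{information structure} consists of finite type spaces $T_i$, injective maps $t_i^*\colon\Theta_i\to T_i$, and a prior $\hat\pi\in\Delta(\Theta\times T)$ whose marginal on $\Theta$ is $\pi$ and under which each type has positive probability. Player $i$ observes only $t_i$, and utilities are unchanged. We call $t_i^*(\theta_i)$ a \emph{distinguished} type.

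Let $E^*$ be the event $\{t=t^*(\theta)\}$. The \emph{baseline} is the prior $\pi^*$ with $\pi^*(\theta,t^*(\theta))=\pi(\theta)$. The \emph{size} of an information structure is $\e=1-\hat\pi(E^*)$, which equals the total variation distance between $\hat\pi$ and $\pi^*$. The \emph{error} of an equilibrium is the ex-ante probability that the decision differs from $f(\theta)$.

\begin{defn}[Full support and irrefutability]
An information structure has \emph{full support} if $\hat\pi(\theta,t)>0$ for all $(\theta,t)$. It is \emph{irrefutable} if, for all $i$ and $\theta_i$,
\[
\hat\pi\bigl(\theta_i\mid t_i^*(\theta_i),t_{-i}\bigr)>0\quad\text{whenever}\quad\hat\pi\bigl(t_i^*(\theta_i),t_{-i}\bigr)>0.
\]
\end{defn}

Irrefutability says that the opponents' signals can never prove a distinguished signal wrong. It holds at the baseline and under full support. It fails for the first perturbation in Section~\ref{sec:example}.

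\section{Robustness of sequential implementation}\label{sec:robust}

\begin{thm}[Robustness to full-support perturbations]\label{thm:robust}
Suppose that the environment has money and tasks, and let $f\colon\Theta\to X$ be incentive compatible. There are a three-stage mechanism and a constant $C$ with the following properties.
\begin{enumerate}
\item[(i)] The mechanism has a pure sequential equilibrium at the baseline, and a sequential equilibrium under every full-support information structure.
\item[(ii)] Under every irrefutable information structure of size $\e$, every sequential equilibrium has error at most $C\e$.
\end{enumerate}
In particular, the mechanism sequentially implements $f$.
\end{thm}

\paragraph{The mechanism.}
Let $S=\{0\}\cup\{2^{-k}:k\ge1\}$. The constant $K$ is specified in the proof.
\begin{enumerate}
\item Each player reports $r_i\in\Theta_i$, and the public decision is $f(r)$. Chance then selects a \emph{target} $i$ uniformly. The \emph{challenger} is player $i+1$ (modulo $n$).
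\item The challenger chooses an \emph{opening} $s\in S$ with $s<\lambda/2$. If $s=0$, the game ends.
\item Simultaneously, the target chooses $b_1,b_2\in\{0,1\}$ with $b_2\le b_1$, and the challenger chooses a \emph{raise} $w\in S$.
\end{enumerate}
With probability $s^2$, the opening is settled. The target is assigned two units of task $r_i$, buys out of the first at price $s$ if $b_1=1$, and buys out of the second at price $\lambda/2$ if $b_2=1$. The challenger receives $b_1-s$. With probability $w$, the raise is settled instead. The target performs $K$ units of task $r_i$, and the challenger receives $b_2-w$. With the remaining probability there are no transfers or tasks.

Writing $c=c_i(r_i,\theta_i)$, the resulting \emph{side payoffs} are
\begin{align}
\text{target:}\quad&-s^2\bigl[b_1s+(1-b_1)c+b_2\lambda/2+(1-b_2)c\bigr]-Kwc,\label{eq:target}\\
\text{challenger:}\quad&s^2(b_1-s)+w(b_2-w).\label{eq:challenger}
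\end{align}
We set $b_1=b_2=w=0$ when $s=0$.

The response $b_1$ reveals whether the target has a small doubt about the report, and $b_2$ whether the doubt is large. The raise does not distort either response, because the target bears its cost regardless.

The proof considers the most frequent lie told by a distinguished type, with probability $z$ say. Irrefutability forces the challenger to open whenever this lie is possible. Bayes' rule then implies that the liar usually chooses $b_2=1$, so the liar faces an expected raise of order $z$ and a penalty of order $Kz$. The gain from lying, including any gain as a challenger, is of order $z+\e$, with a constant that does not involve $K$. Truthful reporting risks a penalty of order $K\e$. For large $K$ it follows that $z=O(\e)$. Finally, the fees make the total probability of a settlement at most proportional to the probability of a false report.

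\begin{rem}[The rate is optimal]
Let $f$ be nonconstant. Suppose that with probability $\delta$ the signal profile is drawn from $\pi$ independently of $\theta$, and otherwise equals $\theta$. This structure has full support and size $\e\le\delta$. In the first event the decision is independent of $\theta$. So every mechanism errs with probability at least $p\delta\ge p\e$.
\end{rem}

\begin{rem}[Irrefutability cannot be dropped]
The bad equilibrium of Section~\ref{sec:example} survives in our mechanism. Use the reports described there, let nobody open or raise, and let players who have been told tremble to each opening infinitely more often than the others. After an opening, the target is certain that the prescribed report is true. The target chooses $b_1=b_2=0$ after that report and $b_1=b_2=1$ after the other. All reports are on path, so openings and raises lose money. The reports are optimal both when the two players lie and when both tell the truth.
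\end{rem}

\begin{rem}[Best responses]
Infinite mechanisms are often criticized for lacking best responses \citep{Jackson92}. Ours has a best response to every belief and every pure strategy profile of the opponents. Only the opening needs checking. As $s>0$ varies, the probabilities $(q_1,q_2)$ of $b_1=1$ and $b_2=1$ take finitely many values, with $q_2\le q_1$. The payoff is $s^2(q_1-s)+\max_{w\in S}w(q_2-w)$. If $q_1=0$, this is worse than not opening. If $q_1>0$, it exceeds its limit at zero for small $s$, so it attains a maximum on any nonempty set of positive openings.
\end{rem}

\section{Fragility of finite mechanisms}\label{sec:finite}

Truncating the openings would leave a smallest detectable doubt. The next result shows that no other finite design does better. It applies to every environment in Section~\ref{sec:setting}.

\begin{thm}[Finite mechanisms are fragile under full support]\label{thm:finite}
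Let $f$ be an SCF that is not Bayesian monotone, and suppose that a finite mechanism sequentially implements $f$. Then there are type spaces with $|T_i|=2|\Theta_i|$, a full-support prior $\nu$ on $\Theta\times T$ with marginal $\pi$, and a deception $\alpha$ with $f\circ\alpha\ne f$ such that the following holds. For every $\delta\in(0,1)$, the information structure
\[
\pi^\delta=(1-\delta)\pi^*+\delta\nu
\]
has a sequential equilibrium whose decision is $f(\alpha(\theta))$ whenever the type profile is $t^*(\theta)$. Its error is at least $(1-\delta)p$.
\end{thm}

To prove this, we first add a little full-support noise and take a sequential equilibrium $\sigma$ of the noisy game. Because the mechanism is finite, $\sigma$ contains a fixed fraction of a good baseline equilibrium $\sigma^0$. We assign that fraction to one set of types and the remainder to another. The first set of types then receives a much more likely second role, in which it plays $\sigma^0\circ\alpha$ at the baseline. Its behavior is optimal in both roles, and hence in their mixture. In the mechanism of Theorem~\ref{thm:robust} this splitting is impossible: under full support every challenger opens, while at the baseline no challenger does.

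Theorem~\ref{thm:finite} does not formally contain the theorem of \citet{BFM}. They allow correspondences, restrict attention to pure equilibria, and define monotonicity without lotteries.

Say that a mechanism implements $f$ \emph{robustly} if it sequentially implements $f$, has a sequential equilibrium under every full-support information structure, and has worst-case error tending to zero with the size of such structures. Incentive compatibility is necessary for implementation, since any type can imitate any other. We obtain the following.

\begin{cor}
Suppose that the environment has money and tasks. An SCF $f\colon\Theta\to X$ is robustly implementable if and only if it is incentive compatible. If $f$ is not Bayesian monotone, then every mechanism that implements it robustly is infinite.
\end{cor}

\section{The hold-up problem}\label{sec:holdup}

The same ideas apply to the buyer--seller problem studied by \citet{AFHKT}, where no separate tasks are available. A buyer values an object at $\theta\in\{\theta_L,\theta_H\}$, with $\theta_L<\theta_H$, and both values have positive probability. The seller's cost is zero. Utilities are quasilinear, and lotteries and unbalanced transfers are allowed. The designer wants trade at price $p_L$ in state $\theta_L$ and at price $p_H>p_L$ in state $\theta_H$. This rule is not monotone: any lottery that the low-value buyer finds no better than trade at $p_L$ is no better for the high-value buyer either.

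At the baseline both parties observe $\theta$, so each has a distinguished type $t_i^*(\theta)$ for each state. Size, error, and full support are defined as before. Irrefutability now means that the seller's signal never proves the buyer's distinguished signal wrong.

\begin{prop}[Hold-up]\label{prop:holdup}
In this problem, some three-stage mechanism has properties (i) and (ii) of Theorem~\ref{thm:robust}. By contrast, for every finite mechanism there are full-support information structures with sizes tending to zero, and associated sequential equilibria whose errors are bounded away from zero.
\end{prop}

\section{Discussion}\label{sec:disc}

In the environments we study, defeating every mechanism requires signals that can prove a player's own signal wrong. Signals that only make it very unlikely defeat all finite mechanisms for a non-monotone rule, but not all mechanisms.

The positive results have two limitations. First, they concern exact equilibrium. The gain from a small opening can be arbitrarily small, so we make no claim about approximate equilibria or about players who bear a fixed cost of challenging. Second, Theorem~\ref{thm:robust} uses tasks that separate each payoff type from all the others and that can be assigned in large amounts. Proposition~\ref{prop:holdup} shows that separate tasks are not always needed. We do not know which social choice functions are robustly implementable in general environments without them.

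\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:robust}}

Let $N=\sum_i|\Theta_i|$ and $\kappa=p\,2^{-n-1}$. Let $D$ bound $|v_i(x,\theta)-v_i(x',\theta)|$ over all arguments. Choose $K$ so that
\begin{equation}\label{eq:K}
\frac{K\lambda p}{24}\ \ge\ 2nDN+\frac{3N}{\lambda\kappa}+1.
\end{equation}
We prove part (ii) and then part (i).

\paragraph{Preliminaries.}
Fix an irrefutable information structure of size $\e$ and a sequential equilibrium. We may assume $\e\le p/8$, since otherwise the error is at most $8\e/p$. Put $\eta=2\e/p\le1/4$. Let $\Pb$ denote the equilibrium distribution of $(\theta,t)$ and play. Let $\Pb_i$ and $\E_i$ be probability and expectation conditional on $i$ being the target. The law of $(\theta,t,r)$ does not depend on the target.

We use two facts about beliefs. First, strategies depend on $\theta$ only through types. By consistency, the belief of type $t_i$ at any history is therefore a mixture of the distributions $\hat\pi(\cdot\mid t_i,t_{-i})$ with $\hat\pi(t_i,t_{-i})>0$.

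Second, the initial belief of each distinguished type is within $\eta$ of its baseline belief in total variation. To see this, note that $t_i^*(\theta_i)$ has probability at most $\pi(\theta_i)+\e$ under both priors, and that the priors share mass at least $\pi(\theta_i)-\e$ on this event. The conditional distributions thus share mass at least $(\pi(\theta_i)-\e)/(\pi(\theta_i)+\e)\ge1-\eta$. In particular, each distinguished type assigns probability at least $1-\eta$ to $E^*$.

Let $z$ be the largest probability with which a distinguished type $t_i^*(\theta_i)$ sends a given report $r_i\ne\theta_i$. Then
\begin{equation}\label{eq:xi}
\Pb(r\ne\theta\ \text{or}\ t\ne t^*(\theta))\ \le\ \xi:=\e+Nz.
\end{equation}
At stage 3, let $e$ be the target's expectation of $c$, and let $q$ be the challenger's probability that $b_2=1$. Set $e=q=0$ if $s=0$. By iterated expectations,
\begin{equation}\label{eq:e}
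\E_i[e]\le\xi\quad\text{for every }i.
\end{equation}

\begin{lem}[Last-stage behavior]\label{lem:last}
At stage 3, the target chooses $b_1=1$ if $e>s$ and $b_1=0$ if $e<s$. The same holds for $b_2$ with threshold $\lambda/2$. Every optimal raise satisfies $q/3\le w\le q$.
\end{lem}

\begin{proof}
The claims about the target follow from \eqref{eq:target}. The constraint $b_2\le b_1$ does not bind, because $s<\lambda/2$. The challenger maximizes $w(q-w)$. Comparison with zero gives $w\le q$. If $q>0$, then small raises are profitable, so $w>0$. Either $w=1/2\ge q/3$, or comparison with the feasible raise $2w$ gives $3w\ge q$.
\end{proof}

In particular,
\begin{equation}\label{eq:markov}
s\,b_1\le e\qquad\text{and}\qquad b_2\le 2e/\lambda.
\end{equation}

\begin{lem}[Settlements are rare]\label{lem:error}
The error is at most $5\xi/\lambda^2$.
\end{lem}

\begin{proof}
Condition on the challenger's type and an on-path history with $s>0$. Let $\bar e$ be the conditional expectation of $e$. By \eqref{eq:markov}, the probability of $b_1=1$ is at most $\bar e/s$, and $q\le2\bar e/\lambda$. The raise earns at most $q^2/4$. Opening is at least as good as not opening, so
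\[
s^3\le s\bar e+\bar e^{\,2}/\lambda^2.
\]
If $\bar e<\lambda^2s^2/2$, the right side is less than $s^3/2+s^4/4<s^3$. Hence $s^2\le2\bar e/\lambda^2$. Also $w\le q\le2\bar e/\lambda$. By \eqref{eq:xi} and \eqref{eq:e}, the error is at most
\[
\Pb(r\ne\theta)+\E[s^2+w]\le\xi\,(1+2/\lambda^2+2/\lambda)\le5\xi/\lambda^2.\qedhere
\]
\end{proof}

It remains to bound $z$. Suppose that $z>0$, and that it is attained by type $\tau=t_i^*(\bar\theta_i)$ and report $\bar r_i\ne\bar\theta_i$. Let $M$ be the event $\{t_i=\tau,\ r_i=\bar r_i\}$. Given $t_i$, the report $r_i$ is independent of $(\theta,t,r_{-i})$. Therefore
\begin{equation}\label{eq:M}
\Pb(M)\ge pz/2\qquad\text{and}\qquad\Pb(M\setminus E^*)\le\eta\,\Pb(M).
\end{equation}

\begin{lem}[The lie is punished]\label{lem:punish}
We have $\E_i[wc\mid M]\ge\lambda pz/24$.
\end{lem}

\begin{proof}
We first show that the challenger opens almost surely on $M$. By irrefutability and finiteness of $T$, there is $d>0$ such that type $\tau$ assigns probability at least $d$ to $\bar\theta_i$ at every history. After reporting $\bar r_i$, this type has $e\ge\lambda d$, so it chooses $b_1=1$ after every positive opening $s<\lambda d$. Consider an on-path stage-2 information set at which the challenger assigns probability $\beta>0$ to $M$. A positive opening $s<\min\{\lambda d,\beta\}$, followed by $w=0$, earns at least $s^2(\beta-s)>0$. So $s=0$ is not chosen there.

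Next, let $B=M\cap E^*\cap\{b_2=1\}$. On $M\cap E^*$ we have $c\ge\lambda$. Consider an on-path stage-3 information set of type $\tau$ following the report $\bar r_i$. If $b_2=0$ is optimal there, then $e\le\lambda/2$, so $E^*$ has posterior probability at most $1/2$. Summing over these information sets gives
\begin{equation}\label{eq:b2}
\Pb_i(M\cap E^*\cap\{b_2=0\})\le\Pb(M\setminus E^*)\le\eta\,\Pb(M).
\end{equation}
Thus $\Pb_i(B)\ge(1-2\eta)\Pb(M)\ge\Pb(M)/2$.

Finally, let $I$ denote the challenger's type together with $(r,s)$. Then $q=\Pb_i(b_2=1\mid I)\ge\Pb_i(B\mid I)$. By Lemma~\ref{lem:last} and Jensen's inequality,
\[
\E_i[w\one_B]\ \ge\ \tfrac13\E_i[q\one_B]\ \ge\ \tfrac13\E_i\bigl[\Pb_i(B\mid I)^2\bigr]\ \ge\ \tfrac13\Pb_i(B)^2\ \ge\ \tfrac1{12}\Pb(M)^2.
\]
Since $c\ge\lambda$ on $B$, we get $\E_i[wc\mid M]\ge\lambda\Pb(M)/12$. Now apply \eqref{eq:M}.
\end{proof}

Let $G$ be player $i$'s expected side payoff conditional on $M$ and on being the challenger.

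\begin{lem}[The lie earns little as a signal]\label{lem:signal}
We have $G\le3\xi/(\lambda\kappa)$.
\end{lem}

\begin{proof}
The payoff \eqref{eq:challenger} lies in $[-1/2,1/2]$. If $Nz>1/2$, then $G\le\xi$ and we are done. So assume $Nz\le1/2$. Then every distinguished type is truthful with probability at least $1/2$.

Let $V(t_i,r)\ge0$ be type $t_i$'s equilibrium side payoff as challenger at stage 2, after reports $r$. It is the supremum over $(s,w)$ of the expected value of \eqref{eq:challenger}, and it depends on $t_i$ only through the belief about the target's type. Hence two types' values differ by at most the total variation distance between these beliefs.

Fix $r$ with $r_i=\bar r_i$, and let $\tau'=t_i^*(\bar r_i)$. Take either $t_i=\tau$ or $t_i=\tau'$. The event that player $i$ has this type, the opponents have types $t_{-i}^*(r_{-i})$, and they report $r_{-i}$ has probability at least $(p-\e)2^{-n}\ge\kappa$. The event that they report $r_{-i}$ with any other types has probability at most $\xi$, by \eqref{eq:xi}. So after $r$, both $\tau$ and $\tau'$ assign probability at least $1-\xi/\kappa$ to $t_{-i}^*(r_{-i})$. It follows that
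\[
V(\tau,r)\le V(\tau',r)+\xi/\kappa.
\]
The event that $t_i=\tau'$ and the reports are $r$ also has probability at least $\kappa$. By \eqref{eq:markov}, the payoff \eqref{eq:challenger} is at most $2e/\lambda$. Using $V\ge0$ and \eqref{eq:e},
\[
\kappa V(\tau',r)\le\E_{i-1}[V(t_i,\cdot)]\le2\xi/\lambda.
\]
Therefore $V(\tau,r)\le3\xi/(\lambda\kappa)$. Average over $r_{-i}$.
\end{proof}

\paragraph{Bounding the lie.}
Consider the following deviation for type $\tau$: report $\bar\theta_i$, never open, and never buy out.

Given $\tau$, the law of $(\theta,r_{-i})$ is within $\eta+Nz$ in total variation of its law under truthful reporting at the baseline. By incentive compatibility, the deviation lowers the expectation of $v_i$ by at most $2D(\eta+Nz)$. As challenger, the deviator earns zero in place of $G$. As target, the deviator loses at most $(K+1)\eta$, because the assigned task is costless on $E^*$. In equilibrium the target loses at least $K\,\E_i[wc\mid M]$.

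Each role has probability $1/n$. Since the report $\bar r_i$ is optimal, Lemmas~\ref{lem:punish} and~\ref{lem:signal} give
\[
\frac{K\lambda p}{24}\,z\ \le\ 2nD(\eta+Nz)+\frac{3(\e+Nz)}{\lambda\kappa}+(K+1)\eta.
\]
By \eqref{eq:K}, we conclude that $z\le(2nD+K+1)\eta+3\e/(\lambda\kappa)$. So $\xi$ is at most a constant times $\e$, and the constant depends only on the environment. Part (ii) follows from Lemma~\ref{lem:error}.

\paragraph{Existence at the baseline.}
Let every player report truthfully and never open or raise. Let the target choose $b_1=b_2=1$ after a false report and $b_1=b_2=0$ after a true one. Take beliefs from trembles that do not depend on types. Every report profile is on path, so the challenger always believes that the target was truthful, and openings and raises lose money. The responses are optimal by \eqref{eq:target}. Truthful reports are optimal by incentive compatibility.

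\paragraph{Existence under full support.}
By full support and the first fact about beliefs, there is $e_0>0$ such that $e\ge e_0$ for every type, report, and consistent belief. Fix a positive opening $s_0<e_0$.

First remove the openings in $(0,s_0)$. If we also remove the raises in $(0,2^{-\ell})$, the game is finite and has a sequential equilibrium. Let $\ell\to\infty$ along a subsequence on which strategies and beliefs converge, with weak convergence for distributions over the compact set $S$. Payoffs are continuous in $w$, so the limit is sequentially optimal when all raises are allowed. It is also consistent, since beliefs depend only on play in the finite first two stages, and consistency is a closed condition there.

Now restore the openings $s\in(0,s_0)$, give them probability zero, and follow each with the beliefs and play that follow $s_0$. Every target type chooses $b_1=1$ after $s_0$, and this remains optimal after $s$. The incentives for $b_2$ and $w$ are unchanged. The challenger does strictly worse with $s$ than with $s_0$, because $s^2(1-s)<s_0^2(1-s_0)$.

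For consistency, take the $k$th term of the approximating sequence. Let each type choose $s$ with $s/k$ times its probability of choosing $s_0$, and renormalize. The normalizing factors tend to one, so beliefs after $s$ and after $s_0$ have the same limit. \qed

\subsection{Proof of Theorem~\ref{thm:finite}}

Fix a deception $\alpha$ that is not blocked and satisfies $f\circ\alpha\ne f$. For a behavioral strategy, the \emph{realization weight} of a history $h$ is the product of the probabilities of the player's own moves along $h$.

\paragraph{Step 1: A noisy equilibrium.}
Consider information structures in which player $i$ observes a \emph{label} $\phi_i\in\Theta_i$, and
\[
\rho_k(\theta,\phi)=(1-1/k)\,\pi(\theta)\one\{\phi=\theta\}+(1/k)\,\pi(\theta)\pi(\phi).
\]
Each has full support. Choose a sequential equilibrium under each $\rho_k$, and pass to a convergent subsequence. Call the limit strategy profile $\sigma^0$.

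The limit is a sequential equilibrium at the baseline. Sequential optimality passes to the limit. For consistency, note that $\rho_k(\phi)/\pi(\phi)\to1$ and $\rho_k(\theta=\phi\mid\phi)\to1$ for every $\phi$. Hence the posteriors under $\rho_k$ and under the baseline become close, uniformly over histories and totally mixed profiles. A diagonal sequence then establishes consistency.

It follows that $\sigma^0$ induces $f$. As in \citet{Jackson91}, the profile $\sigma^0\circ\alpha$ is then a Bayes--Nash equilibrium at the baseline. Indeed, any plan of player $i$ yields some lottery $g(\theta_{-i})$ against $\sigma^0_{-i}(\theta_{-i})$, and no type prefers $g$ to $f$. Since $\alpha$ is not blocked, no type prefers $g\circ\alpha_{-i}$ to $f\circ\alpha$.

Let $R_i^0(\phi_i,h)$ be the realization weights of $\sigma^0$. There are finitely many histories, so we can fix $k$ for which the chosen equilibrium has realization weights at least $\frac34R_i^0$ everywhere, including at terminal histories. Write $\rho$ for this prior and $(\sigma,\mu)$ for this equilibrium. Let $\sigma^\ell\to\sigma$ be totally mixed profiles that generate $\mu$, with realization weights $R_i^\ell$. Dropping initial terms, we have
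\begin{equation}\label{eq:dom}
R_i^\ell(\phi_i,h)\ge\tfrac12R_i^0(\phi_i,h)\quad\text{for all }\ell,i,\phi_i,h.
\end{equation}

\paragraph{Step 2: The information structure.}
Player $i$ has an \emph{ordinary} type for each label $\phi_i$, and a distinguished type $t_i^*(\theta_i)$ for each $\theta_i$. We give $t_i^*(\theta_i)$ the label $\alpha_i(\theta_i)$. Let
\[
\beta=\frac{1}{4\max_i|\Theta_i|},\qquad\beta_i(\phi_i)=\beta\,|\alpha_i^{-1}(\phi_i)|\le\tfrac14.
\]
To define $\nu$, draw $(\theta,\phi)$ from $\rho$. Then, independently across players, give player $i$ each distinguished type with label $\phi_i$ with probability $\beta$. With the remaining probability $1-\beta_i(\phi_i)$, give player $i$ the ordinary type with that label. The prior $\nu$ has full support and marginal $\pi$. Fix $\delta\in(0,1)$.

\paragraph{Step 3: Strategies and beliefs.}
For a type $t_i$ with label $\phi_i$, define
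\[
W_i^\ell(t_i,h)=
\begin{cases}
R_i^0(\phi_i,h)&\text{if $t_i$ is distinguished},\\[4pt]
\dfrac{R_i^\ell(\phi_i,h)-\beta_i(\phi_i)R_i^0(\phi_i,h)}{1-\beta_i(\phi_i)}&\text{if $t_i$ is ordinary}.
\end{cases}
\]
Under $\nu$, the average of $W_i^\ell$ over the types with label $\phi_i$ is exactly $R_i^\ell(\phi_i,\cdot)$.

By \eqref{eq:dom}, an ordinary type has $W_i^\ell\ge R_i^\ell/2>0$. Its weights are those of the totally mixed strategy that plays move $m$ at $h$ with probability
\[
\frac{R_i^\ell\,\sigma_i^\ell(m)-\beta_iR_i^0\,\sigma_i^0(m)}{R_i^\ell-\beta_iR_i^0}\ \le\ 2\sigma_i^\ell(m),
\]
where all terms are evaluated at $(\phi_i,h)$. Let each ordinary type play the limit of these strategies along a subsequence. By the inequality, it uses only moves in the support of $\sigma_i(\phi_i,h)$.

Define the belief of type $t_i$ at $h$ as the limit, along a further subsequence, of the distribution over $(\theta,t_{-i})$ proportional to
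\begin{equation}\label{eq:weights}
\bigl[(1-\delta)\pi^*(\theta,t)+\delta\nu(\theta,t)\bigr]\prod_{j\ne i}W_j^\ell(t_j,h).
\end{equation}
We may assume that the conditional distributions and relative weights of the \emph{baseline part} and the \emph{$\nu$-part} of \eqref{eq:weights} converge as well.

Call a distinguished type with label $\phi_i$ \emph{on plan} at $h$ if $R_i^0(\phi_i,h)>0$. When on plan, it plays $\sigma_i^0(\phi_i,h)$ and therefore stays on plan. By Step 1, these moves also lie in the support of $\sigma_i(\phi_i,h)$.

The beliefs \eqref{eq:weights} give probability zero to opponents who are off plan. So no player's continuation problem depends on the opponents' off-plan behavior. Every successor of an off-plan history is off plan. We can therefore define each distinguished type's off-plan behavior by backward induction, so that it is sequentially optimal given these beliefs.

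To verify consistency, let ordinary types use their $\ell$th strategies. Let distinguished types mix their strategies with uniform trembles of probability $\zeta_\ell>0$ at each history, where
\[
\zeta_\ell=o(\Lambda_\ell),\qquad\Lambda_\ell=\prod_j\min_{\phi_j,h}R_j^\ell(\phi_j,h).
\]
These trembles change each term of \eqref{eq:weights} by $O(\zeta_\ell)$. The terms with only ordinary opponents have total weight at least a positive constant times $\Lambda_\ell$. Hence the limiting beliefs are unchanged.

\paragraph{Step 4: Sequential optimality.}
Fix a history $h$ and a type $t_i$ with label $\phi_i$ that is ordinary or on plan.

First condition on the $\nu$-part. For each $\ell$, averaging over opponents' types with given labels turns $W_j^\ell$ into $R_j^\ell$, at $h$ and at all its successors. So every continuation plan has the same expected payoff as it has for label $\phi_i$ against $\sigma^\ell_{-i}$ under $\rho$. In the limit, this is its payoff under $(\sigma,\mu)$. Type $t_i$ uses only moves in the support of $\sigma_i$, so its continuation strategy is optimal in this problem.

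The baseline part has positive weight only if $t_i=t_i^*(\theta_i)$ and $h$ has positive probability, given $\theta_i$, under $\sigma^0\circ\alpha$ at the baseline. Conditional on this part, the belief is the Bayesian posterior in that equilibrium, and play follows $\sigma^0\circ\alpha$. So the continuation strategy is optimal here too.

It is therefore optimal under the mixture of the two parts, and we have a sequential equilibrium. At the type profile $t^*(\theta)$, play follows $\sigma^0(\alpha(\theta))$ and yields $f(\alpha(\theta))$. \qed

\subsection{Proof of Proposition~\ref{prop:holdup}}

\paragraph{The mechanism.}
Let $\Delta_p=p_H-p_L$ and $\Delta_\theta=\theta_H-\theta_L$. Choose $F>0$ and $\chi\in(0,1)$ such that
\[
F<\Delta_p<(1-\chi)(F+\Delta_\theta).
\]
To \emph{cancel} the trade means to withhold the object and pay the buyer $\theta_L-p_L$. Relative to trade at $p_L$, this costs the buyer $\Delta_\theta c$, where $c=\one\{\theta=\theta_H\}$.

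The buyer reports a value, and a high report leads to trade at $p_H$. After a low report, the seller chooses an opening $s\in S$ with $s<1/2$. If $s=0$, trade occurs at $p_L$. Otherwise the buyer chooses $b_2\le b_1$ in $\{0,1\}$, while the seller chooses $w\in\{0,1\}$. Then:
\begin{itemize}
\item With probability $\chi s^2$, the trade is canceled if $b_1=0$, and the buyer buys at $p_L+\Delta_\theta s$ if $b_1=1$.
\item With probability $\chi s^2$, the trade is canceled if $b_2=0$, and the buyer buys at $p_L+\Delta_\theta/2$ if $b_2=1$.
\item Otherwise, the buyer buys at $p_L$ if $w=0$. If $w=1$, the trade is canceled and the buyer is fined $F$.
\end{itemize}
In all three cases the seller receives $p_L+w(b_2-1/2)$, and in the first case also $b_1-s$.

Define $e$, $q$, and $\bar e$ as in the proof of Theorem~\ref{thm:robust}. The buyer's responses are as in Lemma~\ref{lem:last}, with $\lambda=1$. The seller chooses $w=1$ if $q>1/2$ and $w=0$ if $q<1/2$.

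\paragraph{The error bound.}
Let $p$ be the smaller prior probability, and put $\eta=2\e/p$. We may assume that $\e$ is small. By reporting low and never buying out, the distinguished low-value buyer loses at most $F+\Delta_\theta\eta<\Delta_p$ relative to trade at $p_L$. So this type reports low.

Let $M$ be the event that the buyer is the distinguished high-value type and reports low, and suppose that $\Pb(M)>0$. Let $B=M\cap E^*\cap\{b_2=1\}$. The first two paragraphs of the proof of Lemma~\ref{lem:punish} apply. They give \eqref{eq:b2} and $\Pb(B)\ge(1-2\eta)\Pb(M)$.

On $B$, the seller is the distinguished type for $\theta_H$. At any information set of this type where $w=0$ is optimal, $B$ has posterior probability at most $1/2$. If this type sees a low report and $B$ fails, then either $E^*$ fails or $M\cap E^*\cap\{b_2=0\}$ occurs. Hence $\Pb(B\cap\{w=0\})\le\e+\eta\Pb(M)$.

On $B\cap\{w=1\}$ the buyer loses at least $(1-\chi)(F+\Delta_\theta)$ relative to trade at $p_L$, and the buyer never gains relative to that trade. A high report loses exactly $\Delta_p$. Optimality of the low report therefore requires
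\[
(1-\chi)(F+\Delta_\theta)\Bigl(1-3\eta-\frac{\e}{\Pb(M)}\Bigr)\le\Delta_p.
\]
By the choice of $\chi$, this gives $\Pb(M)=O(\e)$. So the report is false with probability $O(\e)$, and $\E[e]=O(\e)$.

Finally, $w\le2q\le4\bar e$. We also have $s^2\le\bar e$. If $q>1/2$, this holds because $\bar e\ge q/2>1/4$. If $q\le1/2$, the raise earns nothing, so opening requires $s\le\bar e/s$. The error is at most the probability of a false report plus $\E[2\chi s^2+w]$, which is $O(\e)$.

\paragraph{Existence.}
At the baseline, let the buyer report truthfully. After a low report in state $\theta_L$, let $s=w=b_1=b_2=0$. After a low report in state $\theta_H$, let $s=1/4$ and $w=b_1=b_2=1$. The stage-3 moves are the same after any other positive opening. This is a sequential equilibrium. Under full support, the argument for Theorem~\ref{thm:robust} applies, and the raises need no truncation.

\paragraph{Finite mechanisms.}
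Fix a finite mechanism. In Step 1 of the proof of Theorem~\ref{thm:finite}, give each party a label in $\{\theta_L,\theta_H\}$. Let both labels equal $\theta$ with probability $1-1/k$, and let them be independent and uniform otherwise. If the errors of the chosen equilibria do not tend to zero, we are done along a subsequence.

If they do, the limit $\sigma^0$ is a Nash equilibrium in each state and yields the desired outcome. By the failure of monotonicity noted in Section~\ref{sec:holdup}, playing $\sigma^0(\theta_L)$ in both states is also a Nash equilibrium. Steps 2--4 use only this fact and the bounds on realization weights, so they apply with $\alpha_i\equiv\theta_L$. They give full-support structures $\pi^\delta$ and sequential equilibria in which the distinguished types trade at $p_L$ in state $\theta_H$. \qed

\end{document}
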